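\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{{\mathbb E}}
\newcommand{\U}{{\mathcal U}}

\begin{document}
\title[The Gaussian block model for free Meixner laws]
{The Gaussian block model for free Meixner laws: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lenczewski showed that Hermitian Gaussian matrices with two diagonal blocks, one of them of vanishing relative size, give a model for free Meixner laws under the partial trace over the small block. He also showed that independent matrices of this type are asymptotically conditionally free with respect to the two partial traces. We derive both theorems, in their full generality, from one recursion for moments. The proof consists of two short inductions, and its only probabilistic tool is Gaussian integration by parts.
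\end{abstract}

\maketitle

\section{Introduction}
The link between random matrices and free probability goes back to Voiculescu [18], who extended Wigner's semicircle law [19] to the asymptotic freeness of independent Gaussian matrices. Matrices whose variances depend on the position of the entry were treated by Shlyakhtenko [16], and rectangular blocks by Benaych-Georges [6], in both cases through freeness with amalgamation.

The semicircle law belongs to the family of {\it free Meixner laws}, studied by Saitoh and Yoshida [15] and by Anshelevich [3]. Lenczewski [14] found a Gaussian model for this whole family. One splits the indices as
$$
[n]=N_1\cup N_2,\qquad N_1\neq\emptyset,\qquad |N_1|/n\rightarrow 0,
$$
takes a Hermitian Gaussian matrix whose variances are constant on blocks, and adds a real scalar to each diagonal block. His main result [14, Theorem 4.1] says that the moments under the partial trace over $N_1$ tend to those of a free Meixner law. Its multivariate companion [14, Theorem 5.1] says that independent matrices of this type are asymptotically {\it conditionally free}, in the sense of [7], with respect to the pair of partial traces.

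The proofs in [14] start from the limit theorems for symmetric random blocks established in [12,13], whose limits are operators on a matricially free Fock space. The diagonal shifts are then inserted between the blocks. The limit law is identified through non-crossing partitions and the formula of Accardi and Bo\.zejko [1], and conditional freeness is obtained by normal ordering of creation and annihilation operators. Later models for conditional freeness are due to C\'ebron, Dahlqvist and Gabriel [8] and to C\'ebron and Gilliers [9]. They use a vector state, which corresponds to $|N_1|=1$, and build on the asymptotic freeness of matrices rotated by Haar unitaries.

We give a direct proof. The point is to make the induction hypothesis a statement about {\it products of single entries} of words in the matrices. One integration by parts turns such a product into products of smaller degree. The induction hypothesis then bounds every term, factorizes the main terms, and shows that the remaining ones are negligible because they contain an off-diagonal entry. Consequently, we need no partitions, genus expansion or Fock space, and no separate norm or concentration estimate. Nor do we use any earlier limit theorem: the Gaussian theorems of Wigner and Voiculescu come out as special cases. The argument also gives the error $O(|N_1|/n)$ for each mixed moment.

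The ingredients have precedents. Integration by parts is the standard source of Schwinger--Dyson equations [11], and of one of the usual proofs of asymptotic freeness [2, Section 5.4]. He, Knowles and Rosenthal [10] apply it to high moments of resolvent entries, with the same separation of diagonal and off-diagonal terms. The statement closest to our Lemma 3.1 is [17, Lemma 3.2], where Shlyakhtenko computes the limits of products of entries for Gaussian matrices without block structure, using Wick's formula, Euler's formula and Voiculescu's theorem. Finally, our recursion is a form of Anshelevich's relation for conditionally free conjugate variables, whose connection with free Meixner laws he described in [4] and [5, Section 4.2]. What we add is the way the inductions are arranged, which makes the other tools unnecessary.

Section 2 introduces the recursion. Section 3 shows that it governs the matrix model, which proves the main theorem of [14]. Section 4 deduces conditional freeness from it.

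\section{Moments of free Meixner laws}
Let $\alpha_1,\alpha_2\in{\mathbb R}$ and $\beta_1,\beta_2\geq 0$. The {\it free Meixner law} $\mu_1$ with parameters $(\alpha_1,\alpha_2,\beta_1,\beta_2)$ is the compactly supported probability measure with Jacobi sequences $(\alpha_1,\alpha_2,\alpha_2,\ldots)$ and $(\beta_1,\beta_2,\beta_2,\ldots)$. In other words, its Cauchy transform is
$$
G_1(z)=\cfrac{1}{z-\alpha_1-\cfrac{\beta_1}{z-\alpha_2-\cfrac{\beta_2}{z-\alpha_2-\cdots}}}\,.
$$
Let $\mu_2$ be the law with parameters $(\alpha_2,\alpha_2,\beta_2,\beta_2)$ and let $G_2$ be its Cauchy transform. This is the semicircle law with mean $\alpha_2$ and variance $\beta_2$, a point mass if $\beta_2=0$. The continued fractions say that
$$
zG_p=1+\alpha_pG_p+\beta_pG_2G_p,\qquad p\in\{1,2\}.
$$
Substitute $G_p(z)=\sum_{k\geq 0}m_p(k)z^{-k-1}$, where $m_p(k)$ is the $k$-th moment of $\mu_p$. We obtain $m_p(0)=1$ and
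\begin{equation}\label{one}
m_p(k+1)=\alpha_p\,m_p(k)+\beta_p\sum_{s+t=k-1}m_2(s)\,m_p(t),
\end{equation}
where $s,t\geq 0$.

We now write the same recursion in several variables. Let $\U$ be an index set and let parameters $\alpha_p(u),\beta_p(u)$ be given for each $u\in\U$. By a {\it word} we mean a monomial in noncommuting variables $x_u$, $u\in\U$, the empty word being $1$.

\begin{Definition}
The linear functionals $\varphi_1,\varphi_2$ on ${\mathbb C}\langle x_u:u\in\U\rangle$ are defined on words, by recursion on the length, by $\varphi_p(1)=1$ and
\begin{equation}\label{rec}
\varphi_p(x_uw)=\alpha_p(u)\,\varphi_p(w)+\beta_p(u)\sum_{w=ax_ub}\varphi_2(a)\,\varphi_p(b).
\end{equation}
The sum runs over the occurrences of $x_u$ in $w$, and $a,b$ are the words to the left and to the right of that occurrence.
\end{Definition}

For $w=x_u^k$, the recursion \eqref{rec} is \eqref{one}. Hence
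\begin{equation}\label{marg}
\varphi_p(x_u^k)=m_p(k),
\end{equation}
where the moments are computed with the parameters labelled by $u$.

\begin{Remark}
In [14], the number $m_1(k)$ is written as $\Psi_1((\omega+\gamma)^k)$. To see that the two agree, note that $\Psi_1$ is the vector state of $f_0$ on a space with orthonormal basis $f_0=\Omega_1$ and $f_j=e_2^{\otimes(j-1)}\otimes e_1$, $j\geq 1$. For $\beta_1,\beta_2>0$, the operators are
$$
\omega=\sum_{q=1}^{2}(\wp_q+\wp_q^*),\qquad
\gamma=\alpha_1+(\alpha_2-\alpha_1)\sum_{q=1}^{2}\beta_q^{-1}\wp_q\wp_q^*,
$$
where $\wp_1f_0=\sqrt{\beta_1}f_1$ and $\wp_2f_j=\sqrt{\beta_2}f_{j+1}$ for $j\geq 1$, and each $\wp_q$ vanishes on the other basis vectors. Thus $\omega+\gamma$ is tridiagonal, with diagonal $(\alpha_1,\alpha_2,\alpha_2,\ldots)$ and off-diagonal $(\sqrt{\beta_1},\sqrt{\beta_2},\sqrt{\beta_2},\ldots)$. This is the Jacobi matrix of $\mu_1$. For $\beta_2=0$, one omits the terms with $q=2$ and restricts to the span of $f_0$ and $f_1$.
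\end{Remark}

\section{Random matrix model}
It costs nothing to treat a whole family of matrices at once. For each $n\geq 2$, let $[n]=\{1,\ldots,n\}$ be partitioned into nonempty sets $N_1,N_2$ such that
$$
\varepsilon_n:=|N_1|/n\rightarrow 0.
$$
Note that $1/n\leq\varepsilon_n\leq 1$. Let $Y(u,n)$, $u\in\U$, be Hermitian $n\times n$ random matrices such that
\begin{enumerate}
\item for each $n$, the variables ${\rm Re}\,Y_{i,j}(u,n)$ and ${\rm Im}\,Y_{i,j}(u,n)$, where $i\leq j$ and $u\in\U$, are independent centered Gaussian variables, possibly of variance zero,
\item $\E|Y_{i,j}(u,n)|^2=v_{p,q}(u)/n$ for $(i,j)\in N_p\times N_q$, where the numbers $v_{p,q}(u)=v_{q,p}(u)\geq 0$ do not depend on $n$.
\end{enumerate}
Real and imaginary parts need not have equal variances, so real symmetric matrices are included. Given real numbers $\alpha_1(u),\alpha_2(u)$, put
$$
M(u,n)=Y(u,n)+\alpha_1(u)I_1(n)+\alpha_2(u)I_2(n),
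$$
where $I_p(n)$ is the diagonal projection onto the coordinates in $N_p$. The {\it partial traces} are
$$
\tau_p(n)(A)=\frac{1}{|N_p|}\sum_{i\in N_p}\E A_{i,i},\qquad p\in\{1,2\}.
$$
From now on, $\varphi_1,\varphi_2$ are the functionals of Definition 2.1 with these $\alpha_p(u)$ and with $\beta_p(u)=v_{2,p}(u)$.

For a word $w$, let $[w]_{i,j}$ be the $(i,j)$ entry of the matrix obtained by substituting $M(u,n)$ for each $x_u$. A {\it product of degree $d$} is an expression
$$
F=[w_1]_{i_1,j_1}\cdots[w_r]_{i_r,j_r}
$$
in which the lengths of the words add up to $d$. To this expression we assign the number
$$
\Phi(F)=\prod_{k=1}^{r}\delta_{i_k,j_k}\,\varphi_{p_k}(w_k),\qquad\text{where } i_k\in N_{p_k}.
$$

We shall use Gaussian integration by parts in the following form. If $Z_1,\ldots,Z_k$ are complex linear combinations of independent centered real Gaussian variables and $K$ is a polynomial in $k$ variables, then
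\begin{equation}\label{ibp}
\E\big(Z_1K(Z)\big)=\sum_{s=1}^{k}\E(Z_1Z_s)\,\E\big(\partial_sK(Z)\big).
\end{equation}
This is the one-dimensional identity $\E(gf(g))=\E(g^2)\,\E f'(g)$ combined with the chain rule.

\begin{Lemma}
For fixed words $w_1,\ldots,w_r$, we have
$$
\E F=\Phi(F)+O(\varepsilon_n),
$$
uniformly in the indices $i_1,j_1,\ldots,i_r,j_r\in[n]$.
\end{Lemma}
\noindent{\it Proof.}
We use induction on the degree $d$, for all $r$ at once. If $d=0$, then $F=\Phi(F)$. If $d\geq 1$, write $F=[x_uw]_{i,j}H$, where $H$ is the product of the other factors, and let $i\in N_p$. With $Y=Y(u,n)$, we have
\begin{equation}\label{first}
\E F=\alpha_p(u)\,\E\big([w]_{i,j}H\big)+\sum_{l=1}^{n}\E\big(Y_{i,l}K_l\big),
\qquad K_l=[w]_{l,j}H.
\end{equation}
Regard all $n^2$ entries of each matrix as separate variables, and let $\partial_{s,t}$ be the derivative with respect to $Y_{s,t}$. The entry $Y_{i,l}$ is independent of all entries except itself and $Y_{l,i}$, so \eqref{ibp} gives
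$$
\E(Y_{i,l}K_l)=\E|Y_{i,l}|^2\;\E(\partial_{l,i}K_l)+(1-\delta_{i,l})\,\E(Y_{i,l}^2)\;\E(\partial_{i,l}K_l).
$$
Both coefficients are $O(1/n)$. By the Leibniz rule, for any word $c$,
$$
\partial_{s,t}[c]_{h,k}=\sum_{c=ax_ub}[a]_{h,s}\,[b]_{t,k}.
$$
Hence $\partial_{l,i}K_l$ and $\partial_{i,l}K_l$ are sums of fewer than $d$ products of degree $d-2$, whose words depend neither on $n$ nor on the indices. The induction hypothesis applies to each of these products.

When $\partial_{l,i}$ acts on $[w]_{l,j}$, we obtain the {\it main terms}
$$
[a]_{l,l}\,[b]_{i,j}\,H,\qquad w=ax_ub.
$$
Every other term has a factor with indices $(l,j)$. Indeed, if $\partial_{i,l}$ acts on $[w]_{l,j}$, this factor is $[b]_{l,j}$, and if either derivative acts on $H$, it is $[w]_{l,j}$ itself. By induction, such a term has expectation $O(\delta_{l,j}+\varepsilon_n)$. The total contribution of these terms to \eqref{first} is therefore
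$$
\frac{1}{n}\sum_{l=1}^{n}O(\delta_{l,j}+\varepsilon_n)=O(\varepsilon_n).
$$
Apply the induction hypothesis to $[w]_{i,j}H$ and to the main terms, and group the indices $l$ according to the set $N_q$ which contains them. Up to $O(\varepsilon_n)$, we find that $\E F$ equals
$$
\delta_{i,j}\,\Phi(H)\Big(\alpha_p(u)\varphi_p(w)+\sum_{q=1}^{2}\frac{|N_q|}{n}\,v_{p,q}(u)\sum_{w=ax_ub}\varphi_q(a)\varphi_p(b)\Big).
$$
Here $|N_1|/n=\varepsilon_n$, $|N_2|/n=1-\varepsilon_n$ and $v_{p,2}(u)=\beta_p(u)$. By \eqref{rec}, the expression in parentheses is $\varphi_p(x_uw)+O(\varepsilon_n)$, as required.
\hfill$\blacksquare$
\medskip

The main theorem is the case of a single diagonal entry.

\begin{Theorem}
Under the assumptions of this section, for $p\in\{1,2\}$ and any fixed $u_1,\ldots,u_m\in\U$,
\begin{equation}\label{lim}
\tau_p(n)\big(M(u_1,n)\cdots M(u_m,n)\big)=\varphi_p(x_{u_1}\cdots x_{u_m})+O(\varepsilon_n).
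\end{equation}
In particular, the moments of $M(u,n)$ under $\tau_1(n)$ converge to those of the free Meixner law with parameters
$$
\big(\alpha_1(u),\,\alpha_2(u),\,v_{2,1}(u),\,v_{2,2}(u)\big).
$$
Under $\tau_2(n)$, they converge to those of the semicircle law with mean $\alpha_2(u)$ and variance $v_{2,2}(u)$.
\end{Theorem}
\noindent{\it Proof.}
Apply Lemma 3.1 to $F=[x_{u_1}\cdots x_{u_m}]_{i,i}$ and average over $i\in N_p$. The limit laws are given by \eqref{marg}.
\hfill$\blacksquare$
\medskip

By Remark 2.1, this contains [14, Theorem 4.1], together with the degenerate case $\beta_2=0$ of [14, Corollary 4.1].

\begin{Example}
For a single matrix $M(n)$, a direct computation gives
$$
\tau_1(n)\big(M(n)^2\big)=\alpha_1^2+\beta_1+(v_{1,1}-\beta_1)\,\varepsilon_n.
$$
Thus the order of the error in \eqref{lim} cannot be improved in general.
\end{Example}

\begin{Remark}
In the arXiv version of [14], Corollary 4.2 gives the parameters of the limit law under $\tau_2(n)$ as $(\alpha_1,\alpha_2,\beta_2,\beta_2)$. Since $\tau_2(n)(M(n))=\alpha_2$ for every $n$, the first parameter should be $\alpha_2$, as in our Theorem 3.1. This does not affect the statements of Theorems 4.1 and 5.1 of that paper.
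\end{Remark}

\section{Free Meixner Ensemble}
Following [14], we call the family $\{M(u,n):u\in\U\}$ of Section 3 the {\it Free Meixner Ensemble}. By \eqref{lim}, its joint distributions under $\tau_1(n)$ and $\tau_2(n)$ converge to $\varphi_1$ and $\varphi_2$. In particular, these functionals are states for the involution $x_u^*=x_u$. Asymptotic conditional freeness of the ensemble means that the algebras ${\mathbb C}[x_u]$ are conditionally free with respect to $(\varphi_1,\varphi_2)$.

Call a sequence $P_1,\ldots,P_m$ {\it alternating} if $P_k\in{\mathbb C}[x_{u_k}]$, where $u_k\neq u_{k+1}$ for all $k<m$. Conditional freeness, as defined in [7], requires that
$$
\varphi_1(P_1\cdots P_m)=\varphi_1(P_1)\cdots\varphi_1(P_m)
$$
for all alternating sequences in ${\rm Ker}\,\varphi_2$. Freeness with respect to $\varphi_2$ is often required as well. The formulation in [14] asks that $\varphi_1(P_1\cdots P_m)=0$ for alternating sequences with $P_1,\ldots,P_{m-1}\in{\rm Ker}\,\varphi_2$ and $P_m\in{\rm Ker}\,\varphi_1$. All three conditions are special cases of \eqref{cfree} below. In that identity the two end factors are unrestricted, as in [4, Lemma 3], and this is what allows a direct induction.

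\begin{Theorem}
Under the assumptions of Section 3, the Free Meixner Ensemble is asymptotically conditionally free with respect to $(\tau_1(n),\tau_2(n))$ and asymptotically free with respect to $\tau_2(n)$. More precisely, if $P_1,\ldots,P_m$ is alternating and $\varphi_2(P_k)=0$ for $1<k<m$, then
\begin{equation}\label{cfree}
\varphi_p(P_1\cdots P_m)=\varphi_p(P_1)\cdots\varphi_p(P_m),\qquad p\in\{1,2\}.
\end{equation}
\end{Theorem}
\noindent{\it Proof.}
We may assume that all $P_k$ are nonzero. We use induction on $m+\sum_k\deg P_k$, for both values of $p$ at once. The case $m=1$ is trivial, so let $m\geq 2$, and put $u=u_1$, $x=x_u$ and $Q=P_2\cdots P_m$. By linearity, we may take $P_1$ to be a power of $x$. If $P_1=1$, we delete it and apply the induction hypothesis.

Let $P_1=x^{d+1}$ with $d\geq 0$. Apply \eqref{rec}, extended by linearity, to $x\cdot x^dQ$. The sum runs over the occurrences of $x$ in the monomials of $x^dQ$. None of them lies in $P_2$, since $u_2\neq u$. The occurrences in $P_k$, where $k\geq 3$ and $u_k=u$, contribute a linear combination of the numbers
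$$
\varphi_2(x^dP_2\cdots P_{k-1}x^s),\qquad 0\leq s<\deg P_k.
$$
By induction, each of these numbers factorizes, and it vanishes because one of its factors is $\varphi_2(P_2)=0$. Only the occurrences in $x^d$ remain, and thus
$$
\varphi_p(x^{d+1}Q)=\alpha_p(u)\,\varphi_p(x^dQ)+\beta_p(u)\sum_{s+t=d-1}\varphi_2(x^s)\,\varphi_p(x^tQ).
$$
By induction again, $\varphi_p(x^tQ)=\varphi_p(x^t)\,\varphi_p(P_2)\cdots\varphi_p(P_m)$ for $t\leq d$. Using \eqref{rec} with $w=x^d$, we see that the right-hand side equals $\varphi_p(x^{d+1})\,\varphi_p(P_2)\cdots\varphi_p(P_m)$. This proves \eqref{cfree}, and the assertions about the matrices follow from \eqref{lim}.
\hfill$\blacksquare$

\begin{Remark}
The recursion also shows why two states are needed. If all $\alpha_p(u)$ vanish and $u\neq u'$, then \eqref{rec} gives
$$
\varphi_1(x_ux_{u'}^2x_u)=\beta_1(u)\,\varphi_2(x_{u'}^2)=\beta_1(u)\,\beta_2(u'),
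$$
whereas freeness with respect to $\varphi_1$ would give $\beta_1(u)\,\beta_1(u')$. This recovers the example in [14, Remark 5.1].
\end{Remark}

\end{document}
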